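# A short proof of the feasibility guarantees for robust linear optimization under general norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the constraint violation bounds of Bertsimas, Pachamanova and Sim for robust linear programs whose coefficients have a known mean and a known positive definite covariance matrix. It uses only the Cauchy–Schwarz and triangle inequalities. For the $D$-norm it gives a stronger bound than the original one. For the dual $D$-norm it gives the original bound, with the dimension taken to be the number of uncertain coefficients. The number of variables can be used instead if the rows are uncorrelated, but not in general.

*Keywords:* Robust optimization; Linear programming; Dual norms; $D$-norm; Chance constraints

## 1. Introduction

A robust linear program asks for the best decision that stays feasible as the constraint matrix ranges over an uncertainty set $\mathcal U\subseteq\mathbb R^{m\times n}$:

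$$
\max\{\mathbf c'\mathbf x \mid \tilde{\mathbf A}\mathbf x\le \mathbf b\ \ \forall\tilde{\mathbf A}\in\mathcal U,\ \ \mathbf x\in P^x\}. \tag{1}
$$

Here $P^x\subseteq\mathbb R^n$ collects the constraints that are known exactly. If the matrix is random, it may fall outside $\mathcal U$, and one wants to know how likely a solution of (1) is to satisfy a given constraint.

Soyster [14] studied column-wise uncertainty. Ben-Tal and Nemirovski [1] and El Ghaoui et al. [9] developed ellipsoidal models, and Bertsimas and Sim [6] placed a budget on the number of coefficients that deviate. Bertsimas, Pachamanova and Sim [4] treated ellipsoids and budgets together by taking $\mathcal U$ to be a ball in an arbitrary norm. They expressed (1) through the dual norm [4, Theorem 2]. Their main probabilistic result [4, Theorem 3] bounds the violation probability from the first two moments alone, for a general norm, the $D$-norm, the dual $D$-norm and the Euclidean norm.

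Their proof has three stages. The dual $D$-norm is computed by two applications of linear programming duality. The $D$-norm is then compared with the Euclidean norm by solving two nonlinear programs, one by listing extreme points and one by the KKT conditions. Finally, a multivariate Chebyshev inequality from [5] is evaluated by solving a third nonlinear program.

Shorter arguments are known for the last stage. For a single linear constraint, the scalar inequality of Cantelli suffices; see Calafiore and El Ghaoui [8]. Bertsimas, den Hertog and Pauphilet [3] state the resulting guarantee in terms of the largest Euclidean ball inside the uncertainty set. Goldberg et al. [10, Lemma 5] evaluate it for a polyhedron given by inequalities. This is the shortest earlier route that we know. It handles the $D$-norm directly, but for the dual $D$-norm it requires inequalities describing the unit ball, which is the first stage of [4]. Gotoh and Uryasev [11] extend the second stage to $L_q$ norms.

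In this paper, we prove the guarantees without computing the dual $D$-norm or describing its unit ball. We cut a vector at its $\lceil p\rceil$th largest absolute entry and apply the triangle inequality to the two pieces. Together with two uses of Cauchy–Schwarz, this proves all four bounds. No duality or separation theorem is used, not even the fact that a norm equals its second dual, and no auxiliary optimization problem is solved.

The tools are classical. The cut is the standard decomposition for Ky Fan norms [7, Chapter IV]. It also underlies the CVaR formula of Rockafellar and Uryasev [13], which Pavlikov and Uryasev [12] apply to the $D$-norm. Our probabilistic step is the textbook second moment proof of Cantelli's inequality. The saving over the route through [3,10] comes from applying the cut directly to the Euclidean norm, which removes the remaining stage of [4].

Section 2 recalls the robust counterpart, Section 3 gives the norm estimates, and Section 4 proves the guarantees.

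**Notation.** Let $N=mn$. The uncertain matrix $\tilde{\mathbf A}$ and the nominal matrix $\check{\mathbf A}$ have rows $\tilde{\mathbf a}_i'$ and $\check{\mathbf a}_i'$. The vector $\operatorname{vec}(\tilde{\mathbf A})\in\mathbb R^N$ lists the rows in order. For $\mathbf x\in\mathbb R^n$, the vector $\mathbf x_i\in\mathbb R^N$ has $\mathbf x$ as its $i$th block and zeros elsewhere, so that $\tilde{\mathbf a}_i'\mathbf x=\operatorname{vec}(\tilde{\mathbf A})'\mathbf x_i$.

## 2. The robust counterpart under a general norm

In this section, we recall the reformulation in [4, Theorem 2], which is attributed there to [2]. The proof is the usual change of variables.

The dual of a norm $\|\cdot\|$ on $\mathbb R^N$ is $\|\mathbf s\|^*=\max\{\mathbf s'\mathbf y\mid\|\mathbf y\|\le1\}$. In particular, $\mathbf s'\mathbf y\le\|\mathbf s\|^*\|\mathbf y\|$. For an invertible matrix $\mathbf M$ and $\Delta\ge0$, let

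$$
\mathcal U=\{\tilde{\mathbf A}\mid \|\mathbf M(\operatorname{vec}(\tilde{\mathbf A})-\operatorname{vec}(\check{\mathbf A}))\|\le\Delta\}. \tag{2}
$$

**Theorem 1.** *With the uncertainty set (2), a point $\mathbf x\in P^x$ is feasible for Problem (1) if and only if*

$$
\check{\mathbf a}_i'\mathbf x+\Delta\|(\mathbf M')^{-1}\mathbf x_i\|^*\le b_i,\qquad i=1,\dots,m. \tag{3}
$$

**Proof.** The members of $\mathcal U$ are given by $\operatorname{vec}(\tilde{\mathbf A})=\operatorname{vec}(\check{\mathbf A})+\Delta\mathbf M^{-1}\mathbf y$ with $\|\mathbf y\|\le1$. For such a matrix, $\tilde{\mathbf a}_i'\mathbf x=\check{\mathbf a}_i'\mathbf x+\Delta\mathbf y'(\mathbf M')^{-1}\mathbf x_i$. The maximum over $\mathbf y$ is the left side of (3). $\square$

## 3. Estimates for the $D$-norm

In this section, we bound the dual norm in (3) from below when $\mathcal U$ is defined by the $D$-norm or by its dual.

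For a real number $p\in[1,N]$, the $D$-norm $|||\mathbf y|||_p$ is the sum of the $\lfloor p\rfloor$ largest absolute entries of $\mathbf y$, plus $p-\lfloor p\rfloor$ times the next largest, if there is one. Put $k=\lceil p\rceil$ and

$$
\mathbf w=(\underbrace{1,\dots,1}_{k-1},\ p-k+1,\ 0,\dots,0)',\qquad
\kappa=\|\mathbf w\|_2^2=\lfloor p\rfloor+(p-\lfloor p\rfloor)^2\le p .
$$

By the definition, $\mathbf w'\mathbf y\le|||\mathbf y|||_p$ for every $\mathbf y$, with equality if $y_1\ge\dots\ge y_N\ge0$.

**Proposition 1.** *If $\mathbf v\ne\mathbf 0$ has at most $d$ nonzero entries, then*

$$
|||\mathbf v|||_p^*\ge\frac{\|\mathbf v\|_2}{\sqrt\kappa},
\qquad
|||\mathbf v|||_p^{**}\ge\min\Big\{1,\frac p{\sqrt d}\Big\}\|\mathbf v\|_2 .
$$

**Proof.** Permutations and sign changes of the coordinates preserve all the norms involved, so assume $v_1\ge\dots\ge v_N\ge0$. The first bound follows from Cauchy–Schwarz:

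$$
\|\mathbf v\|_2^2\le|||\mathbf v|||_p^*\,|||\mathbf v|||_p=|||\mathbf v|||_p^*\,\mathbf w'\mathbf v\le|||\mathbf v|||_p^*\,\sqrt\kappa\,\|\mathbf v\|_2 .
$$

For the second, cut $\mathbf v$ at height $t=v_k$, and let $h_j=\max\{v_j-t,0\}$ be the part above the cut. Then

$$
\mathbf w'\mathbf v=pt+\sum_{j<k}(v_j-t)=pt+\|\mathbf h\|_1 . \tag{4}
$$

The vector $\mathbf v-\mathbf h$ has entries in $[0,t]$, and at most $d$ of them are nonzero. By the triangle inequality and (4),

$$
\|\mathbf v\|_2\le\sqrt d\,t+\|\mathbf h\|_1\le\max\Big\{\frac{\sqrt d}p,1\Big\}\,\mathbf w'\mathbf v .
$$

Finally, $\mathbf w'\mathbf y\le|||\mathbf y|||_p$ for all $\mathbf y$ means that $|||\mathbf w|||_p^*\le1$, so $\mathbf w'\mathbf v\le|||\mathbf v|||_p^{**}$. $\square$

### 3.1. The dual norm in closed form

Section 4 does not use the formula for the dual $D$-norm [4, Proposition 2]. We record it because it is useful for writing (3) as linear constraints, and because it also follows from (4).

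**Proposition 2.** *For $p\in[1,N]$ and $\mathbf s\in\mathbb R^N$, we have $|||\mathbf s|||_p^*=\max\{\|\mathbf s\|_\infty,\|\mathbf s\|_1/p\}$.*

**Proof.** Call the right side $\lambda$. Given $\mathbf v$, apply the same permutation and sign changes to $\mathbf s$ and $\mathbf v$ so that $v_1\ge\dots\ge v_N\ge0$. By (4),

$$
\mathbf s'\mathbf v=\mathbf s'(\mathbf v-\mathbf h)+\mathbf s'\mathbf h\le t\|\mathbf s\|_1+\|\mathbf s\|_\infty\|\mathbf h\|_1\le\lambda\,|||\mathbf v|||_p .
$$

The signed coordinate vectors and the vectors with all entries $\pm1/p$ have $D$-norm one, and one of them gives $\mathbf s'\mathbf v=\lambda$. $\square$

## 4. Guarantees of feasibility

In this section, we prove the bounds of [4, Theorem 3]. Let $\tilde{\mathbf A}$ be random with mean $\check{\mathbf A}$, and let $\operatorname{vec}(\tilde{\mathbf A})$ have positive definite covariance matrix $\boldsymbol\Sigma$. Nothing else is assumed about the distribution. As in [4], take $\mathbf M=\boldsymbol\Sigma^{-1/2}$, the symmetric inverse square root.

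The bounds hold for every feasible point of Problem (1), and so for every optimal one. If $\mathbf x=\mathbf 0$ is feasible, it satisfies the constraints with probability one, so we leave this case aside.

**Theorem 2.** *Let $\mathbf x\ne\mathbf 0$ satisfy (3) with $\mathbf M=\boldsymbol\Sigma^{-1/2}$. Fix a constraint $i$, and put $\mathbf v=\boldsymbol\Sigma^{1/2}\mathbf x_i$.*

(a) *For any norm in (2),*

$$
P(\tilde{\mathbf a}_i'\mathbf x\le b_i)\ge1-\frac1{1+\Delta^2(\|\mathbf v\|^*/\|\mathbf v\|_2)^2}.
$$

(b) *For the $D$-norm $|||\cdot|||_p$,*

$$
P(\tilde{\mathbf a}_i'\mathbf x\le b_i)\ge1-\frac1{1+\Delta^2/\kappa}\ge1-\frac1{1+\Delta^2\min\{1/p^2,1/n\}}.
$$

(c) *For the dual $D$-norm $|||\cdot|||_p^*$, if $\mathbf v$ has at most $d$ nonzero entries,*

$$
P(\tilde{\mathbf a}_i'\mathbf x\le b_i)\ge1-\frac1{1+\Delta^2\min\{1,p^2/d\}}.
$$

*One can always take $d=N$. If distinct rows of $\tilde{\mathbf A}$ are uncorrelated, in particular if $m=1$, one can take $d=n$.*

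(d) *For the Euclidean norm,*

$$
P(\tilde{\mathbf a}_i'\mathbf x\le b_i)\ge1-\frac1{1+\Delta^2}.
$$

**Proof.** (a) The slack $Z=b_i-\tilde{\mathbf a}_i'\mathbf x$ has variance $\mathbf x_i'\boldsymbol\Sigma\mathbf x_i=\|\mathbf v\|_2^2>0$. By (3), its mean satisfies $\mu\ge\Delta\|\mathbf v\|^*\ge0$. Since $Z\le Z\,1_{\{Z\ge0\}}$, Cauchy–Schwarz gives

$$
\mu^2\le\big(E[Z\,1_{\{Z\ge0\}}]\big)^2\le(\mu^2+\|\mathbf v\|_2^2)\,P(Z\ge0).
$$

Thus $P(Z\ge0)\ge1-1/(1+\mu^2/\|\mathbf v\|_2^2)$, and the lower bound on $\mu$ gives (a).

(b) Insert the first bound of Proposition 1 in (a), and note that $\kappa\le p\le p^2$.

(c) Insert the second bound of Proposition 1 in (a). If the rows are uncorrelated, then $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{1/2}$ are block diagonal, so $\mathbf v$ vanishes outside its $i$th block.

(d) Insert $\|\mathbf v\|_2^*=\|\mathbf v\|_2$ in (a). $\square$

Parts (a) and (d), and the weaker bound in (b), are Eqs. (17), (20) and (18) of [4]. The stronger bound in (b) can also be deduced from [10, Lemma 5], or by dualizing an inequality in [4, Proposition 3].

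Part (c) is Eq. (19) of [4], which is printed with $n$ in place of $d$. In [4], the letter $n$ denotes both the number of variables and the dimension of the space on which the $D$-norm is defined. The proof there applies the norm comparison to $\mathbf v\in\mathbb R^{mn}$, so it establishes the case $d=N$. The following example shows that the other reading is false for correlated rows, so the distinction made in (c) cannot be avoided.

**Example.** Let $m=2$, $n=p=\Delta=c=1$, $P^x=\mathbb R$, $\check{\mathbf A}=\mathbf 0$ and $\mathbf b=(4,4)'$. Let $\tilde a_1$ equal $9/2$ with probability $100/181$, and $-50/9$ otherwise. It has mean $0$ and variance $25$. Put $\tilde a_2=\frac{24}{25}\tilde a_1+\frac75\varepsilon$, where $\varepsilon$ is an independent uniform sign. Then

$$
\boldsymbol\Sigma=\begin{pmatrix}25&24\\24&25\end{pmatrix},\qquad
\boldsymbol\Sigma^{1/2}=\begin{pmatrix}4&3\\3&4\end{pmatrix}.
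$$

For $p=1$ the dual $D$-norm is $\|\cdot\|_1$, whose dual is $\|\cdot\|_\infty$. Both constraints in (3) therefore read $4|x|\le4$, and the optimal solution is $x^*=1$. We have $P(\tilde a_1x^*\le4)=81/181$, which is less than the value $1/2$ that the bound in (c) would give with $d=n=1$.

## References

[1] A. Ben-Tal, A. Nemirovski, Robust solutions of uncertain linear programs, *Oper. Res. Lett.* 25 (1999) 1–13.

[2] A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[3] D. Bertsimas, D. den Hertog, J. Pauphilet, Probabilistic guarantees in robust optimization, *SIAM J. Optim.* 31 (2021) 2893–2920.

[4] D. Bertsimas, D. Pachamanova, M. Sim, Robust linear optimization under general norms, *Oper. Res. Lett.* 32 (2004) 510–516.

[5] D. Bertsimas, I. Popescu, Optimal inequalities in probability theory: a convex optimization approach, *SIAM J. Optim.* 15 (2005) 780–804.

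[6] D. Bertsimas, M. Sim, The price of robustness, *Oper. Res.* 52 (2004) 35–53.

[7] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[8] G.C. Calafiore, L. El Ghaoui, On distributionally robust chance-constrained linear programs, *J. Optim. Theory Appl.* 130 (2006) 1–22.

[9] L. El Ghaoui, F. Oustry, H. Lebret, Robust solutions to uncertain semidefinite programs, *SIAM J. Optim.* 9 (1998) 33–52.

[10] N. Goldberg, M. Poss, S. Shtern, Smooth uncertainty sets: dependence of uncertain parameters via a simple polyhedral set, arXiv:2510.08843, 2025.

[11] J. Gotoh, S. Uryasev, Two pairs of families of polyhedral norms versus $\ell_p$-norms: proximity and applications in optimization, *Math. Program.* 156 (2016) 391–431.

[12] K. Pavlikov, S. Uryasev, CVaR norm and applications in optimization, *Optim. Lett.* 8 (2014) 1999–2020.

[13] R.T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, *J. Risk* 2 (2000) 21–41.

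[14] A.L. Soyster, Convex programming with set-inclusive constraints and applications to inexact linear programming, *Oper. Res.* 21 (1973) 1154–1157.
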